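# Overshoot of Boosted Kernel Ridge Regression: Sharp Lebesgue Constants and Uniform Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

For several standard kernels, kernel ridge regression (KRR) turns labels in $[-1,1]$ into predictions in $[-1,1]$. We ask how far boosting can push the predictions out of this range. With $n$ samples, regularization parameter $\lambda$ and $k$ boosting iterations, the worst case has exact order $\min\{k,\log n,\log(k/\lambda)\}^{1/4}$. For the first-order Sobolev kernel and uniform random inputs, the largest overshoot along the boosting path has exact order $(\log\log n)^{1/4}$. With the same kernel, boosting is uniformly consistent for all marginal distributions and all targets with modulus of continuity $\log^{-\alpha}(e/\delta)$ if and only if $\alpha>1/4$, whereas KRR needs only continuity. If KRR is allowed to overshoot by any fixed margin, however small, then boosting can overshoot by a power of $n$. The supremum of the possible exponents is $1/4$.

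**Keywords:** learning theory, kernel ridge regression, boosting, Lebesgue constant, uniform consistency

## 1. Introduction

Let $K$ be a Mercer kernel on a compact metric space $\mathcal X$, with reproducing kernel Hilbert space $\mathcal H_K$. Given a sample $D=\{(x_i,y_i)\}_{i=1}^n$ and $\lambda>0$, KRR returns

$$f^{(1)}_{D,\lambda}=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n(f(x_i)-y_i)^2+\lambda\|f\|_K^2\Big\}.$$

Boosted KRR (BKRR) obtains $f^{(k)}_{D,\lambda}$ by adding to $f^{(k-1)}_{D,\lambda}$ the KRR fit of its residuals. Lin, Lei and Zhou (2019) proved that BKRR attains optimal mean square rates, and studied its stability along the iteration. Their in-sample error bound stays finite as $k\to\infty$. Their out-of-sample variance bound grows linearly in $k$.

Their first experiment uses the kernel

$$K_1(x,x')=1+\min(x,x'),\qquad \|f\|_{K_1}^2=f(0)^2+\int_0^1f'(x)^2dx.$$

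With this kernel, KRR never overshoots: labels in $[-1,1]$ give predictions in $[-1,1]$, whatever the inputs and $\lambda$ are. The limit $k\to\infty$ is a piecewise linear interpolant and does not overshoot either. This paper asks what happens between these two ends, where BKRR is actually stopped. The quantity to be determined is the Lebesgue constant

$$\Lambda^{(k)}_{D,\lambda}:=\sup_{|y_1|,\dots,|y_n|\le1}\ \sup_{x\in\mathcal X}\big|f^{(k)}_{D,\lambda}(x)\big|.$$

It depends on $D$ only through the inputs. Since BKRR is linear in the labels, it is the factor by which bounded noise, corruption or misspecification can be magnified at a test point.

When KRR does not overshoot, expanding the iteration gives $\Lambda^{(k)}_{D,\lambda}\le2^k-1$, and Hilbert space arguments give $\sqrt n$. Classical semigroup theory gives $O(k^{1/4})$, which is still a power of $n$ at the usual stopping times. Our first result is that the true order is the fourth root of a logarithm, with matching bounds in $n$, $\lambda$ and $k$. Our second group of results concerns random samples, where the same exponent decides which targets can be learned uniformly. Our last result shows that near stability of KRR is not enough for any logarithmic bound.

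The upper bounds come from writing BKRR as an oscillatory integral of a diffusion semigroup at complex times. The lower bounds come from designs on which that diffusion has a drift.

## 2. Main Results

Throughout, $K$ is strictly positive definite, $\kappa^2=\sup_xK(x,x)$ and $\mathbb K=(K(x_i,x_j))_{i,j}$. Inputs may be repeated. The letters $c,C$ denote positive absolute constants unless stated otherwise.

### 2.1 Sharp Bounds on the Overshoot

We call $K$ *contractive* if $\Lambda^{(1)}_{D,\lambda}\le1$ for all $D$ and $\lambda$. This holds whenever clipping a function to $[-1,1]$ does not increase its $\mathcal H_K$ norm, because clipping then does not increase the KRR objective. Examples are $K_1$, the Laplace kernel on an interval, and the kernel $(\Delta+\epsilon I)^{-1}$ of any finite weighted graph with Laplacian $\Delta$.

The empirical effective dimension is the sum of the leverages. We need its maximal version,

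$$\mathcal N_D^\infty(t):=n\max_i\big[(\mathbb K+ntI)^{-1}\mathbb K\big]_{ii}\le\min\{n,\kappa^2/t\}.$$

**Theorem 1** *If $K$ is contractive, then for all inputs, all $\lambda>0$ and all $k\ge1$,*

$$\Lambda^{(k)}_{D,\lambda}\le C\min\Big\{k,\ \log\big(e+\mathcal N_D^\infty(\lambda/k)\big)\Big\}^{1/4}.$$

The single kernel $K_1$ attains this bound in every regime.

**Theorem 2** *Let $K=K_1$. For all $n,k\ge1$ and $0<\lambda\le k$,*

$$\sup_{x_1,\dots,x_n\in[0,1]}\Lambda^{(k)}_{D,\lambda}\asymp\min\big\{k,\ \log(e+n),\ \log(e+k/\lambda)\big\}^{1/4},$$

*with absolute implied constants.*

**Remark 3** *For fixed $\lambda$, the worst overshoot grows like $(\log k)^{1/4}$ until $k$ is a power of $n$, and then stops growing. Theorem 1 is therefore an out-of-sample form of resistance to over-fitting. Changing each label by at most $\epsilon$ moves every prediction, at every iteration, by at most $C\epsilon\log^{1/4}(e+n)$. No lower bound on the eigenvalues of $\mathbb K$ is involved.*

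### 2.2 Random Samples

The extremal inputs in Theorem 2 are far from evenly spread. The next theorem treats the uniform design used in the experiment of Lin et al. (2019). The overshoot is smaller, but it is still unbounded.

**Theorem 4** *Let $K=K_1$, let the inputs be independent and uniform on $[0,1]$, and let $\lambda=\lambda_n\ge1/n$. With probability tending to one,*

$$c(\log\log n)^{1/4}\le\sup_{k\ge1}\Lambda^{(k)}_{D,\lambda}\le C(\log\log n)^{1/4}.$$

Now let $D$ be drawn independently from a distribution $\rho$ on $[0,1]\times\mathbb R$ with $\mathbb Ey^2<\infty$, marginal $\rho_X$ and regression function $f_\rho$. An estimator is *uniformly consistent* for $\rho$ if its largest error on the support of $\rho_X$ tends to zero in probability. For $\alpha>0$, let $\mathcal P_\alpha$ be the class of all such $\rho$ with

$$|f_\rho(x)-f_\rho(x')|\le\omega(|x-x'|),\qquad\omega(\delta):=\log^{-\alpha}(e/\delta).\tag{1}$$

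No condition is placed on $\rho_X$.

**Theorem 5** *Let $K=K_1$, fix $\lambda>0$, and let $k_n\to\infty$ with $k_n/\sqrt n\to0$.*

*(i) KRR with parameter $\lambda/k_n$ is uniformly consistent whenever $f_\rho$ is continuous.*

*(ii) The estimator $f^{(k_n)}_{D,\lambda}$ is uniformly consistent for every $\rho\in\mathcal P_\alpha$ if and only if $\alpha>1/4$.*

*(iii) For $\alpha\le1/4$ there is a counterexample with noise-free labels and an absolutely continuous marginal of full support. For $\alpha<1/4$ it can be chosen so that $\|f^{(k_n)}_{D,\lambda}\|_\infty\to\infty$ in probability along a subsequence.*

Thus boosting, which improves on KRR for very smooth targets, loses consistency for some very rough ones.

### 2.3 General Kernels

One might expect Theorem 1 to survive, with a larger constant, if KRR overshoots only slightly. It does not. Let $\tilde\Lambda^{(k)}_{D,\lambda}$ be the Lebesgue constant with $x$ restricted to the inputs.

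**Theorem 6** *(i) Let $M\ge1$. For any kernel and inputs with $\sup_{t>0}\tilde\Lambda^{(1)}_{D,t}\le M$,*

$$\sup_{\lambda,k}\tilde\Lambda^{(k)}_{D,\lambda}\le C\sqrt M\,n^{1/4}.$$

*(ii) For every $M>1$ there is $\beta(M)>0$ with the following property. For infinitely many $n$ there are a kernel on a finite set, $n$ inputs covering that set, $\lambda>0$ and $k\le C_M\log n$ such that*

$$\sup_{t>0}\Lambda^{(1)}_{D,t}\le M\qquad\text{and}\qquad\Lambda^{(k)}_{D,\lambda}\ge n^{\beta(M)}.$$

*One can take $\beta(M)\to1/4$ as $M\to\infty$.*

**Remark 7** *Part (ii) shows that the exponent in (i) is the best one valid for all $M$. We do not determine the best exponent for a given $M>1$. Theorem 5 covers deterministic schedules only, and does not address data-driven stopping.*

## 3. Related Work

We compare our results with three lines of work and record the origin of our tools.

### 3.1 Boosting

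Bühlmann and Yu (2003) and Lin et al. (2019) measure the stability of $L_2$-Boosting in mean square, where it is governed by the eigenvalues of the smoother. Cornillon et al. (2008) showed that boosting diverges for certain averaging rules, such as nearest neighbors, because the spectrum of the smoother leaves $[0,1]$. The KRR smoother is symmetric with spectrum in $[0,1]$. The overshoot studied here therefore cannot be detected from eigenvalues.

### 3.2 Uniform Error Bounds

Fischer and Steinwart (2020) obtain uniform rates for KRR from source and embedding conditions, which tie the target to the marginal. Li et al. (2024) use Cauchy integrals to find exact mean square errors for spectral algorithms, including iterated Tikhonov regularization, under assumptions on the eigenfunctions. García Trillos and Murray (2019) prove uniform convergence of graph Laplacian regression by a maximum principle. Theorems 1 and 2 measure how much of that principle is left after boosting. We know of no earlier sharp distribution-free bound on the Lebesgue constant of BKRR.

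### 3.3 Semigroups and Inverse Generators

The closest earlier results belong to operator theory. The growth rate $k^{1/4}$ appears for powers of the identity minus the Volterra operator (Hille, 1945; Montes-Rodríguez et al., 2005). It appears again in the inverse generator problem (deLaubenfels, 1988; Zwart, 2007). The bound $Ck^{1/4}$ in Theorem 1 follows from those arguments and is not new. The logarithmic bounds, the matching lower bounds for a fixed symmetric kernel, and Theorems 4 to 6 are the contribution of this paper.

Lemma 9 is a form of the sector inequality of Liskevich and Perelmuter (1995), extended beyond positive semigroups by Kriegler (2011). Combining it with a plain resolvent estimate costs at least $(\log n)^{1/2}$. The exponent $1/4$ requires Lemma 11. The use of the Carlson and van der Corput inequalities follows the maximum norm theory of difference schemes (Brenner et al., 1975). Our two localization arguments follow Combes and Thomas (1973) and Davies (1989).

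## 4. Operator Representations and Norm Estimates

Subsection 4.1 attaches a semigroup to the design. Subsections 4.2 and 4.3 use it to bound the residual of BKRR from above. Subsection 4.4 gives the matching construction.

### 4.1 The Semigroup of a Design

For a probability measure $\nu$ on $\mathcal X$ and $u\in C(\mathcal X)$, put $L_\nu u=\int u(x)K_x\,d\nu(x)$, where $K_x=K(\cdot,x)$. Define

$$R_{\nu,\lambda}u=u-(L_\nu+\lambda I)^{-1}L_\nu u,$$

with the inverse taken on $\mathcal H_K$. Then $R^k_{\nu,\lambda}u$ is the residual after $k$ iterations with design $\nu$ and labels $u$. If $\nu$ is the empirical measure of the inputs, and $u$ equals the mean label at each distinct input, then $f^{(k)}_{D,\lambda}=u-R_{\nu,\lambda}^ku$.

The maps $x\mapsto u(x)K_x$ and $x\mapsto K_x\otimes K_x$ are norm continuous on a compact set. Hence, for fixed $k$ and $\lambda$,

$$\nu_j\to\nu\text{ weakly and }u_j\to u\text{ uniformly}\quad\Longrightarrow\quad R^k_{\nu_j,\lambda}u_j\to R^k_{\nu,\lambda}u\text{ uniformly}.\tag{2}$$

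Suppose now that $\nu$ has finitely many atoms $q_i$, with masses $w_i$. Let $\mathbb K_\nu=(K(q_i,q_j))_{i,j}$ and $W=\operatorname{diag}(w_i)$. For complex vectors indexed by the atoms, set

$$\|v\|_p^p=\sum_iw_i|v_i|^p,\qquad\mathcal E(v,v')=\sum_{i,j}(\mathbb K_\nu^{-1})_{ij}v_i\overline{v'_j},\qquad A=W^{-1}\mathbb K_\nu^{-1},\qquad T_z=e^{-zA}.$$

The number $\mathcal E(v):=\mathcal E(v,v)$ is the least squared $\mathcal H_K$ norm of an interpolant of $v$. The matrix $A$ is positive and self-adjoint in $L^2(\nu)$. On the atoms $L_\nu$ acts as $A^{-1}$, so there

$$R_{\nu,\lambda}^k=F_k(\mu A),\qquad\mu:=\frac\lambda k,\qquad F_k(a):=\Big(1+\frac1{ka}\Big)^{-k}.\tag{3}$$

Finally, let

$$N(t)=\sup_{v\ne0}\frac{\|v\|_\infty^2}{\|v\|_2^2+t\mathcal E(v)}=\max_i\big\langle K_{q_i},(L_\nu+tI)^{-1}K_{q_i}\big\rangle_K.$$

For an empirical measure this equals $\mathcal N_D^\infty(t)$. In general $N(t)\le\kappa^2/t$ and $N(st)\le\max\{1,1/s\}N(t)$.

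**Lemma 8** *Let $K$ be contractive. There are $c_{ij},b_i\ge0$ and signs $\epsilon_{ij}$ with*

$$\mathcal E(v,v')=\sum_{i<j}c_{ij}(v_i-\epsilon_{ij}v_j)\overline{(v'_i-\epsilon_{ij}v'_j)}+\sum_ib_iv_i\overline{v_i'}.\tag{4}$$

*For $t>0$, the matrices $T_t$ and $(I+tA)^{-1}$ are contractions for $\|\cdot\|_\infty$. Every $f\in\operatorname{span}\{K_{q_i}\}$ satisfies $\sup_{\mathcal X}|f|=\max_i|f(q_i)|$.*

**Proof.** Apply contractivity to the sample that contains each atom once. It shows that $(I+t\mathbb K_\nu^{-1})^{-1}=I-t\mathbb K_\nu^{-1}+O(t^2)$ has absolute row sums at most one. Letting $t\to0$ shows that $\mathbb K_\nu^{-1}$ is diagonally dominant, which is (4).

The rows of $A$ are then diagonally dominant, so $I-sA$ is a contraction for small $s>0$. Therefore so are $T_t=\lim_j(I-tA/j)^j$ and $(I+tA)^{-1}=\int_0^\infty e^{-s}T_{st}\,ds$. Lastly, $f$ is the limit as $\lambda\to0$ of KRR with labels $f(q_i)$. ■

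### 4.2 Bounding the Semigroup at Complex Times

In this subsection and the next, $K$ is contractive, $p\ge4$ and $\theta=1/(2\sqrt p)$. We write $\tilde v=|v|^{p/2-1}v$.

**Lemma 9** *Let $|\phi|\le2\theta$ and $v_t=T_{te^{i\phi}}u$. Then*

$$\|v_t\|_p^p+\int_0^t\mathcal E(\tilde v_s)\,ds\le\|u\|_p^p.$$

**Proof.** We have $\frac d{dt}\|v_t\|_p^p=-p\operatorname{Re}\big[e^{i\phi}\mathcal E(v_t,|v_t|^{p-2}v_t)\big]$. By (4), it suffices to show for $a,b\in\mathbb C$ that

$$\operatorname{Re}\Big[e^{i\phi}(a-b)\overline{(|a|^{p-2}a-|b|^{p-2}b)}\Big]\ge\frac1p|\tilde a-\tilde b|^2.\tag{5}$$

Let $\gamma(s)=b+s(a-b)$. Where $\gamma\neq0$, write $a-b=(X+iY)\gamma/|\gamma|$ with $X,Y$ real. Differentiating $|\gamma|^{p-2}\gamma$ gives

$$(a-b)\overline{(|a|^{p-2}a-|b|^{p-2}b)}=\int_0^1|\gamma|^{p-2}\big[(p-1)X^2+Y^2+i(p-2)XY\big]ds.$$

Call the real part $Q$. The imaginary part has modulus at most $\sqrt p\,Q/2$. So the left side of (5) is at least $(\frac78-\frac12)Q=\frac38Q$. Differentiating $|\gamma|^{p/2-1}\gamma$ gives

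$$|\tilde a-\tilde b|^2\le\int_0^1|\gamma|^{p-2}\Big(\frac{p^2}4X^2+Y^2\Big)ds\le\frac{p^2}{4(p-1)}Q\le\frac p3Q,$$

and (5) follows. ■

**Lemma 10** *Let $z\ne0$ and $|\arg z|\le\theta$.*

*(i) For every $u$, $\|T_zu\|_\infty\le CN(|z|)^{1/p}\|u\|_p$.*

*(ii) If $\|u\|_\infty\le1$ and $\kappa^2\mathcal E(u)\le e^p$, then $\|T_zu\|_\infty\le C$.*

**Proof.** Put $s=|z|$. Apply the definition of $N(s)$ to $\tilde v_t$ and use Lemma 9. For every $|\phi|\le2\theta$ this gives

$$\int_0^{2s}\|T_{te^{i\phi}}u\|_\infty^p\,dt\le3sN(s)\|u\|_p^p.$$

The disc with center $z$ and radius $s\sin\theta$ lies in $\{|\zeta|\le2s,\ |\arg\zeta|\le2\theta\}$. Each function $\zeta\mapsto|(T_\zeta u)_i|^p$ is subharmonic. Averaging it over the disc, and bounding the integral in polar coordinates, we get

$$\|T_zu\|_\infty^p\le\frac{4\theta\cdot2s\cdot3sN(s)}{\pi s^2\sin^2\theta}\|u\|_p^p\le C\sqrt p\,N(s)\|u\|_p^p.$$

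Taking $p$-th roots proves (i).

For (ii), let $v=u-T_su$. Then $\|v\|_\infty\le2$. Also $\|v\|_2^2\le s\mathcal E(u)$, because $(1-e^{-x})^2\le x$. Hence $N(s)\|v\|_p^p\le(2e)^p$, and (i) gives $\|T_zv\|_\infty\le C$.

Let $\Phi=\max\{1,\sup_{|\arg\zeta|\le\theta}\|T_\zeta u\|_\infty\}$, which is finite. On the positive axis, $\|T_\zeta u\|_\infty\le1$. The three lines theorem in the variable $\log\zeta$ then gives $\|T_\zeta u\|_\infty\le\sqrt\Phi$ for $|\arg\zeta|\le\theta/2$. Since $T_zu=T_zv+T_{z+s}u$ and $\arg(z+s)=\frac12\arg z$, we obtain $\Phi\le C+\sqrt\Phi$. So $\Phi$ is bounded by an absolute constant. ■

### 4.3 Bounding the Residual from Above

The next lemma represents (3) through the semigroup along a single ray. The cost is only the square root of the inverse angle.

**Lemma 11** *For each $k$ there is a function $h$ on $(0,\infty)$ with $\|h\|_{L^\infty}\le C$ and $\|h\|_{L^1}\le C\min\{k,p\}^{1/4}$ such that*

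$$F_k(a)=F_1(a)+\operatorname{Re}\int_0^\infty h(t)\exp(-te^{i\theta}a)\,dt,\qquad a>0.$$

**Proof.** Let $G=F_k-F_1$. In the right half-plane, $|F_k|\le1$ and $|F_k'(a)|\le|a|^{-2}|F_k(a)|$. As a function of $1/a$, each $F_k$ has value $1$ and derivative $-1$ at zero, and its second derivative is bounded by $2$. Therefore $|G(a)|\le2|a|^{-2}$ and $|G'(a)|\le4|a|^{-3}$.

Let $\zeta=ie^{-i\theta}$ and $g(y)=G(\zeta y)$ for $y>0$. Cauchy's formula on the sector bounded by the rays through $\zeta$ and $\bar\zeta$ gives

$$G(a)=\frac1\pi\operatorname{Im}\int_0^\infty\frac{\zeta g(y)}{a-\zeta y}\,dy=\frac1\pi\operatorname{Re}\int_0^\infty\frac{g(y)}{ae^{i\theta}-iy}\,dy.$$

By Fubini's theorem, the representation holds with $h(t)=\pi^{-1}\int_0^\infty g(y)e^{ity}dy$. This function is bounded, since $\|g\|_{L^1}\le C$.

Next,

$$|F_k(\zeta y)|^{-2}=\Big(1+\frac{2\sin\theta}{ky}+\frac1{k^2y^2}\Big)^k\ge\max\Big\{1,\frac{\sin^2\theta}{y^2},\frac1{ky^2}\Big\}.$$

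With $U=\min\{\sqrt k,1/\sin\theta\}$, it follows that

$$|g(y)|\le2\min\{1,Uy\},\qquad|g'(y)|\le2y^{-2}\min\{1,Uy\}.$$

Split $g=\sum_{j\in\mathbb Z}g_j$ by a smooth dyadic partition of unity, with $g_j$ supported in $[2^{j-1},2^{j+1}]$. By Lemma 15(i), the Fourier transform of $g_j$ has $L^1$ norm at most $C2^{-j/2}\min\{1,U2^j\}$ for $j\le0$, and at most $C2^{-2j}$ for $j>0$. These bounds sum to at most $C\sqrt U$. ■

**Proposition 12** *For a finitely supported $\nu$ and a real vector $u$ on its atoms,*

$$\|R^k_{\nu,\lambda}u\|_\infty\le2\|u\|_\infty+C\min\{k,p\}^{1/4}\sup_{t>0}\ \min\{1,t^{1/4}\}\,\|T_{\mu te^{i\theta}}u\|_\infty.\tag{6}$$

*For every probability measure $\nu$, and every $u\in\mathcal H_K$ with $\sup_{\mathcal X}|u|\le1$ and $\kappa^2\|u\|_K^2\le e^p$,*

$$\sup_{\mathcal X}|R^k_{\nu,\lambda}u|\le Cp^{1/4}.\tag{7}$$

**Proof.** Insert $a=\mu A$ in Lemma 11. By Lemma 8, $F_1(\mu A)=I-(I+\mu A)^{-1}$ has norm at most $2$. Since $\int_0^1|h(t)|t^{-1/4}dt\le C$, we obtain (6).

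For finitely supported $\nu$, (6) and Lemma 10(ii) give (7) on the atoms. The last claim of Lemma 8, applied to $u-R^k_{\nu,\lambda}u$, extends the bound to $\mathcal X$. General measures follow by (2). ■

### 4.4 Bounding the Residual from Below

Here $K=K_1$. For atoms $q_1<q_2<\cdots$ we have

$$\mathcal E(v)=\frac{|v_1|^2}{1+q_1}+\sum_i\frac{|v_{i+1}-v_i|^2}{q_{i+1}-q_i}.\tag{8}$$

We say that $\nu$ contains a *$\mu$-ladder of height $H$* if its restriction to some interval $[q_{-H},q_H]$ consists of atoms $q_{-H}<\dots<q_H$ with

$$w_j=2^jw_0\quad(|j|\le H),\qquad q_j-q_{j-1}=\mu/w_j\quad(-H<j\le H).$$

On a ladder, $(\mu Av)_j=3v_j-2v_{j+1}-v_{j-1}$ for $|j|<H$. This corresponds to a random walk with drift, whose symbol is $b(\xi)=3-2e^{i\xi}-e^{-i\xi}$. Define the real numbers

$$c_k(j)=\frac1{2\pi}\int_{-\pi}^{\pi}F_k(b(\xi))e^{-ij\xi}\,d\xi.$$

**Lemma 13** *If $\ell\le k$ and $\ell$ exceeds an absolute constant, then $\sum_{|j|\le\ell}|c_k(j)|\ge c\,\ell^{1/4}$.*

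**Proof.** Let $m=F_k\circ b$. A direct computation gives

$$\frac1{b(\xi)}=\frac{3+i\cot(\xi/2)}{10-8\cos\xi}=\frac32+\frac i\xi+O(|\xi|).\tag{9}$$

In particular, $|m|\le1$ and $|m'(\xi)|\le C\xi^{-2}$ on $[-\pi,\pi]$.

Let $\chi$ be zero for $|\xi|\le\ell^{-1/2}$, one for $|\xi|\ge2\ell^{-1/2}$, and linear in between. Then $\|(1-\chi)m\|_{L^2}^2\le C\ell^{-1/2}$ and $\|(\chi m)'\|^2_{L^2}\le C\ell^{3/2}$. By Parseval's identity,

$$\sum_{|j|>\ell}c_k(j)^2\le C\ell^{-1/2}.\tag{10}$$

Put $U=\epsilon\sqrt\ell$ for a small absolute $\epsilon$, and let $I=[1/U,2/U]$. Since $U^2\le\epsilon^2k$, (9) gives on $I$

$$m(\xi)=\exp\Big(-\frac32-\frac i\xi+O(U^{-1}+\epsilon^2)\Big).$$

So $\operatorname{Re}[m(\xi)e^{i/\xi}]\ge1/5$ on $I$ when $\epsilon$ is small and $\ell$ is large.

Let $d(j)$ be the Fourier coefficients of $e^{-i/\xi}\mathbf 1_I(\xi)$. Parseval's identity gives

$$\Big|\sum_jc_k(j)\overline{d(j)}\Big|\ge\frac1{10\pi U},\qquad\sum_j|d(j)|^2\le\frac1U.$$

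By (10), the terms with $|j|>\ell$ contribute at most $C\sqrt\epsilon/U$ to the first sum. For small $\epsilon$ this is less than half the lower bound. The phase $1/\xi+j\xi$ has second derivative at least $U^3/4$ on $I$, so Lemma 15(ii) gives $|d(j)|\le CU^{-3/2}$. Therefore $\sum_{|j|\le\ell}|c_k(j)|\ge c\sqrt U$. ■

A ladder of height proportional to $\ell$ realizes these coefficients, whatever the rest of the design is.

**Proposition 14** *There are absolute constants $c_0>0$ and $\ell_0,C_0\in\mathbb N$ with the following property. Let $\ell_0\le\ell\le k$, and let $\nu$ contain a $(\lambda/k)$-ladder of height $H\ge C_0\ell$. Let $u$ equal $\operatorname{sign}c_k(j)$ at $q_j$ for $|j|\le\ell$, vanish at the other atoms of the ladder and outside it, and be linear in between. Then*

$$R^k_{\nu,\lambda}u(q_0)\ge c_0\ell^{1/4}.$$

**Proof.** By (2) we may assume that $\nu$ is finitely supported. The matrix $J=W^{1/2}\mu AW^{-1/2}$ is symmetric and positive. Its columns with $|j|<H$ agree with those of the operator

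$$(J_\infty v)_j=3v_j-\sqrt2(v_{j+1}+v_{j-1})$$

on $\ell^2(\mathbb Z)$, whose spectrum is $[3-2\sqrt2,3+2\sqrt2]$. Norms in this proof are Euclidean.

Let $\Gamma$ be the boundary of the sector $|\arg\zeta|<\pi/4$, and let $\zeta\in\Gamma$. The vector $v=(J_\infty-\zeta)^{-1}e_0$ has the form $v_j=v_0r^{|j|}$, where $\sqrt2(r+1/r)=3-\zeta$ and $|r|<1$. The distance from $\zeta$ to the spectrum is at least $c(1+|\zeta|)$. Hence $|v_0|\le C/(1+|\zeta|)$ and $|r|\le\varrho$ for an absolute $\varrho<1$.

Let $v'$ be $v$ truncated to $|j|<H$. Then $(J-\zeta)v'-e_0$ is supported on $|j|\in\{H-1,H\}$ and has norm at most $C\varrho^H/(1+|\zeta|)$. Since $\|(J-\zeta)^{-1}\|\le\sqrt2/|\zeta|$,

$$\big|[(J-\zeta)^{-1}]_{j0}-[(J_\infty-\zeta)^{-1}]_{j0}\big|\le\frac{C\varrho^H}{|\zeta|(1+|\zeta|)},\qquad|j|<H.$$

On $\Gamma$ we have $|F_k(\zeta)|\le\min\{1,\sqrt2|\zeta|\}$, and for $a>0$,

$$F_k(a)=\frac1{2\pi i}\int_\Gamma F_k(\zeta)\Big(\frac1{\zeta-a}-\frac1{\zeta+1}\Big)d\zeta.$$

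It follows that $|F_k(J)_{0j}-F_k(J_\infty)_{0j}|\le C\varrho^H$ for $|j|<H$.

The number $2^{j/2}F_k(J_\infty)_{0j}$ is the $j$-th Laurent coefficient of $F_k(3-2z-1/z)$ on $|z|=2^{-1/2}$. For $1/2\le|z|\le1$, the argument $3-2z-1/z$ has nonnegative real part and so avoids the pole $-1/k$. Moving the contour to $|z|=1$ identifies this coefficient as $c_k(j)$.

Since $F_k(\mu A)_{0j}=2^{j/2}F_k(J)_{0j}$, we conclude that

$$R^k_{\nu,\lambda}u(q_0)\ge\sum_{|j|\le\ell}|c_k(j)|-C2^{\ell/2}\varrho^H.$$

Now choose $C_0$ and $\ell_0$ large, and apply Lemma 13. ■

## 5. Proofs of Main Results

**Proof of Theorem 1.** Let $\nu$ be the empirical measure, let $\|u\|_\infty\le1$, and take $p=4\log(e+N(\mu))$. Lemma 10(i) gives

$$\|T_{\mu te^{i\theta}}u\|_\infty\le CN(\mu)^{1/p}\max\{1,t^{-1/p}\}\le C\max\{1,t^{-1/4}\}.$$

By (6), $u-R^k_{\nu,\lambda}u$ is bounded by $C\min\{k,p\}^{1/4}$ at the inputs. By Lemma 8, the same bound holds on $\mathcal X$. ■

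**Proof of Theorem 2.** The upper bound follows from Theorem 1. For the lower bound, let $Q=\min\{n,1/\mu\}\ge1$. Placing all inputs at $0$ with label $1$ gives the prediction $1-(1+1/\lambda)^{-k}\ge1/2$. So we may assume that $k$ and $Q$ exceed a large constant.

Put

$$H=\big\lfloor\tfrac12\log_2Q\big\rfloor-1,\qquad w=\lceil n\mu\rceil/n\le2/Q.$$

Build a $\mu$-ladder starting at $0$ with masses $w_j=2^{j+H}w$. These are multiples of $1/n$, and their sum is less than $2^{2H+1}w\le1$. The length of the ladder is less than $\mu/w\le1$. Place the remaining inputs at $1$. Proposition 14 with $\ell=\min\{k,\lfloor H/C_0\rfloor\}$ gives $\Lambda^{(k)}_{D,\lambda}\ge c_0\ell^{1/4}-1$. ■

**Proof of Theorem 4.** The gaps between the ordered inputs can be written as $g_i=E_i/\Sigma$ for $1\le i<n$. Here $E_0,\dots,E_n$ are independent standard exponential variables with sum $\Sigma$. With probability tending to one, the following three statements hold.

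- $|\Sigma/n-1|\le n^{-1/3}$.
- Every gap is at most $4\log n/n$.
- In every run of at least $20\log n$ consecutive gaps, at least half are at least $1/(10n)$.

The last follows from $\mathbb P(E_i\ge1/5)>0.8$, Hoeffding's inequality and a union bound. We work on this event.

*Step 1: The upper bound.* Let $p=4\log\log n$ and $|\arg z|\le\theta$. Put $s=|z|$ and $m=\min\{n,\lceil n\sqrt s\rceil\}$. We show that the absolute row sums of $T_z$ are at most $C$. The upper bound then follows from (6) and Lemma 8.

Each index $i$ lies in a block of $m$ consecutive inputs. That block contains an index $j$ with $|v_j|^2\le(n/m)\|v\|_2^2$. By (8), $|v_i-v_j|^2\le4(m-1)n^{-1}\log n\,\mathcal E(v)$. Since $m(m-1)\le2n^2s$, we get

$$N(s)\le C(n/m)\log n.\tag{11}$$

Fix a row $i_0$. Let $\psi$ vanish at $i_0$ and increase away from $i_0$ in both directions, with increment $\delta_i=\min\{1,\sqrt{g_i/(ns)}\}$ across the $i$-th gap. That gap contributes to $\mathcal E(e^{-\psi}v,e^\psi v)$ the term

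$$g_i^{-1}\Big[|v_i-v_{i+1}|^2-2(\cosh\delta_i-1)\operatorname{Re}(v_i\bar v_{i+1})\pm2i\sinh\delta_i\operatorname{Im}(v_i\bar v_{i+1})\Big].$$

Note that $|\operatorname{Im}(v_i\bar v_{i+1})|\le|v_i-v_{i+1}||v_i|$ and $\delta_i^2/g_i\le1/(ns)$. So, after multiplication by $z/s$, this term has real part at least $-C(|v_i|^2+|v_{i+1}|^2)/(ns)$.

Summing over the gaps and applying Grönwall's inequality gives $\|e^\psi T_ze^{-\psi}\|_{2\to2}\le C$. The masses are equal, so $T_z$ is a symmetric matrix. Hence $|(T_z)_{i_0j}|\le Ce^{-\psi_j}$.

Let $B=\{j:\psi_j\le\log n\}$. The entries outside $B$ contribute at most $C$ to the row sum. A gap with $g_i\ge1/(10n)$ has $\delta_i\ge1/(4\lceil n\sqrt s\rceil)$, so $|B|\le Cm\log n$. By Lemma 10(i) and (11), the entries in $B$ contribute at most

$$C\big(N(s)|B|/n\big)^{1/p}\le C(\log n)^{2/p}\le C.$$

*Step 2: Finding an approximate ladder.* Put

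$$H=\big\lfloor\tfrac18\log_2\log n\big\rfloor,\qquad n_0=2^{2H+1}-1\le2\log^{1/4}n,\qquad\eta=1/\log n.$$

Take $k=\lceil\lambda n^2\rceil\ge n$, so that $n^2\mu=1-O(1/n)$. A $\mu$-ladder with masses $2^{j+H}/n$ consists of $n_0$ points counted with multiplicity. Write its successive gaps as $n\mu\gamma_1,\dots,n\mu\gamma_{n_0-1}$. Each $\gamma_i$ lies in $[0,1]$.

Consider a block of $n_0-1$ consecutive exponentials. The event that its $i$-th member lies in $[\gamma_i+\eta,\gamma_i+2\eta]$ for every $i$ has probability at least $(\eta e^{-3})^{n_0}=n^{-o(1)}$. There are $n^{1-o(1)}$ disjoint blocks, so with probability tending to one some block has this property.

Each gap of that block exceeds the corresponding ladder gap by an amount in $[0,3\eta/n]$. Moving its $n_0$ inputs by at most $3n_0\eta/n$ each, within the span of the block, produces inputs $x_i'$ that contain an exact ladder. Proposition 14 then gives labels in $[-1,1]$, supported on the block, for which some residual under the design $(x_i')$ is at least $cH^{1/4}$.

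*Step 3: Returning to the original inputs.* Let $S,S':\mathcal H_K\to\mathbb R^n$ be the evaluation maps of the two designs, divided by $\sqrt n$. Since $\|K_x-K_{x'}\|_K^2=|x-x'|$, we have $\|S-S'\|_{HS}^2\le3n_0^2\eta/n^2$.

The residual matrix is $(I+SS^*/\lambda)^{-k}$. It is a diagonal block of the function $x\mapsto(1+x^2/\lambda)^{-k}$ applied to $\begin{pmatrix}0&S\\S^*&0\end{pmatrix}$. This function has Lipschitz constant at most $\mu^{-1/2}$. By Lemma 15(iii), the two residual matrices differ by at most $Cn_0\sqrt\eta$ in norm.

Our labels have Euclidean norm at most $\sqrt{n_0}$. So the residuals change by at most $Cn_0^{3/2}\sqrt\eta=o(1)$. As $H\asymp\log\log n$, the lower bound follows. ■

**Proof of Theorem 5.** Write $R=R_{\rho_X,\lambda}$ and $\bar f_j=f_\rho-R^jf_\rho$.

*Step 1: Removing the sampling error.* Let $\nu$ be the empirical measure, and put $e_j=f^{(j)}_{D,\lambda}-\bar f_j$ with $e_0=0$. Subtracting the normal equations gives $(L_\nu+\lambda I)e_j=\lambda e_{j-1}+\xi_j$, where

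$$\xi_j=\frac1n\sum_i(y_i-\bar f_j(x_i))K_{x_i}-\mathbb E\big[(y-\bar f_j(x))K_x\big].$$

Since $R$ contracts $L^2(\rho_X)$, we have $\mathbb E\|\xi_j\|_K^2\le\kappa^2\mathbb Ey^2/n$. Also $\|e_j\|_K\le\|e_{j-1}\|_K+\|\xi_j\|_K/\lambda$. Therefore

$$\mathbb E\|e_k\|_\infty\le\frac{\kappa^2k\sqrt{\mathbb Ey^2}}{\lambda\sqrt n}.$$

This tends to zero for both estimators in the theorem. It remains to study the population residuals.

*Step 2: Consistency.* Let $g\in\mathcal H_K$. By the spectral theorem, $R^kg$ and $R_{\rho_X,\lambda/k}\,g$ both converge in $\mathcal H_K$ to the projection of $g$ onto $\ker L_{\rho_X}$. This projection vanishes on the support of $\rho_X$. The KRR residual operators have norm at most $2$ on $C[0,1]$, by contractivity and (2). Since $\mathcal H_K$ is dense in $C[0,1]$, part (i) follows.

Now let $\alpha>1/4$. Let $g_m$ be the piecewise linear interpolant of $f_\rho$ on the uniform grid of mesh $\delta_m=2^{-2^m}$. Put $u_m=g_{m+1}-g_m$ and $a_m=2\omega(\delta_m)$. Then

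$$\|u_m\|_\infty\le a_m,\qquad\kappa^2\|u_m\|_K^2\le10a_m^2\delta_{m+1}^{-2}\le a_m^2\exp(2^{m+3}).$$

By (7), $\sup_k\|R^ku_m\|_\infty\le Ca_m2^{m/4}$. These bounds are summable because $\alpha>1/4$. Write $f_\rho=g_{m_0}+\sum_{m\ge m_0}u_m$, and let first $k\to\infty$ and then $m_0\to\infty$. This shows that $R^kf_\rho\to0$ uniformly on the support.

*Step 3: A small perturbation with a large effect.* Let $\alpha\le1/4$. For large $\ell$, put $H=C_0\ell$ and $\delta=2^{-3H}$. For $n$ with $k_n\ge\ell$, take the $(\lambda/k_n)$-ladder of height $H$ that starts at $0$ and has smallest gap $\delta$. Its length is below $2^{-H}$. Its mass is below $2\lambda/(k_n\delta)$, which tends to zero as $n\to\infty$.

Let $u$ be $\omega(\delta)/2$ times the function in Proposition 14. Since $\omega(t)$ is increasing and $\omega(t)/t$ is nonincreasing,

$$|u(x)-u(x')|\le\omega(\delta)\min\{1,|x-x'|/\delta\}\le\omega(|x-x'|).$$

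For every $\nu$ that contains this ladder, Proposition 14 gives

$$\|R^{k_n}_{\nu,\lambda}u\|_\infty\ge c_1\ell^{1/4-\alpha}\tag{12}$$

with an absolute constant $c_1>0$.

*Step 4: Inconsistency.* Consider all pairs $(\nu,f)$ in which $\nu$ is a probability density on $[0,1]$ and $f$ satisfies (1). They form a complete metric space under the $L^1$ distance in $\nu$ and the uniform distance in $f$. Put $b_m=c_1/2$ if $\alpha=1/4$, and $b_m=m$ otherwise. By (2), the set

$$G_m=\big\{(\nu,f):\ \|R^{k_n}_{\nu,\lambda}f\|_\infty>b_m\text{ for some }n\ge m\big\}$$

is open. We show that it is dense.

Given $(\nu,f)$ and a small $\epsilon>0$, let $f_0(x)=(1-\epsilon)f(\max\{x,\epsilon\})$. Choose $\ell$ so large that the ladder lies in $[0,\epsilon/2]$, that $\|u\|_\infty\le\epsilon\,\omega(\epsilon/2)$, and that $c_1\ell^{1/4-\alpha}>b_m$.

Both functions $f_0\pm u$ satisfy (1). Indeed, $f_0$ is constant on $[0,\epsilon]$ and $u$ vanishes on $[\epsilon/2,1]$. For $x<\epsilon/2$ and $x'>\epsilon$, the factor $1-\epsilon$ absorbs the contribution of $u$.

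Choose $n\ge m$ so large that $k_n\ge\ell$ and the ladder has mass below $\epsilon$. Replace the part of $\nu$ on $[0,\epsilon]$ by the ladder, and rescale the rest to get a probability measure. By (12), one of $f_0\pm u$ has a residual of norm larger than $b_m$. By (2), this persists when the atoms are replaced by sufficiently narrow densities. The resulting pair lies in $G_m$, and it tends to $(\nu,f)$ as $\epsilon\to0$.

Giving positive mass to a fixed rational interval is also an open and dense condition. Baire's theorem therefore provides a pair in $\bigcap_mG_m$ whose density has full support. Take $\rho_X=\nu$ and $y=f(x)$. By Step 1, this proves (iii) and the necessity in (ii). ■

**Proof of Theorem 6.** *Step 1: The upper bound.* Let $L=\mathbb K/n$. The function $x\mapsto(1+x/\lambda)^{-k}$ is an average of the functions $e^{-tx}$ over a gamma distribution in $t$. It therefore suffices to bound $\|I-e^{-tL}\|_{\infty\to\infty}$.

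For $T\ge1$, let $\chi$ be one on $[-T,T]$, zero outside $[-T-1,T+1]$, and linear in between. Define $a$ by

$$\int a(s)e^{i\tau s}ds=\frac{\chi(\tau)}{\Gamma(1-i\tau)}.$$

Recall that $|\Gamma(1+i\tau)|^2=\pi\tau/\sinh\pi\tau$ and $|(\Gamma'/\Gamma)(1+i\tau)|\le C\log(2+|\tau|)$. Lemma 15(i) then gives $\|a\|_{L^1}\le Ce^{\pi T/2}$. Set

$$r(x)=1-e^{-x}-\int a(s)\frac x{x+e^s}\,ds.$$

In the variable $\log x$, the derivatives of $1-e^{-x}$ and $x/(1+x)$ have Fourier transforms $\Gamma(1+i\tau)$ and $\Gamma(1+i\tau)\Gamma(1-i\tau)$. So the derivative of $r$ has transform $(1-\chi(\tau))\Gamma(1+i\tau)$. Since $r(0)=0$, Fourier inversion gives

$$\sup_{x\ge0}|r(x)|\le\int_{|\tau|\ge T}\frac{|\Gamma(1+i\tau)|}{|\tau|}\,d\tau\le Ce^{-\pi T/2}.$$

Each matrix $tL(tL+e^sI)^{-1}$ is a KRR smoother. Also $\|r(tL)\|_{\infty\to\infty}\le\sqrt n\sup|r|$. Hence

$$\|I-e^{-tL}\|_{\infty\to\infty}\le C\big(Me^{\pi T/2}+\sqrt n\,e^{-\pi T/2}\big).$$

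If $M\le\sqrt n$, take $e^{\pi(T-1)}=\sqrt n/M$. Otherwise the trivial bound $\sqrt n$ suffices. This proves (i).

*Step 2: A family of kernels.* Let $\varphi$ be even, $2\pi$-periodic, positive on $\mathbb R$ and analytic for $|\operatorname{Im}\xi|<h$. Suppose that

$$\operatorname{Re}\varphi(\xi_0)<0\quad\text{for some }\xi_0\text{ with }0<\operatorname{Im}\xi_0<h'<h.\tag{13}$$

From now on, constants may depend on these data.

For an even, $2\pi$-periodic, real analytic $\psi$, let $\psi[m]$ be the symmetric $m\times m$ matrix with eigenvectors $(\sin j\xi)_{j=1}^m$ and eigenvalues $\psi(\xi)$, where $\xi=\frac\pi{m+1},\dots,\frac{m\pi}{m+1}$. In terms of Fourier coefficients,

$$\psi[m]_{ij}=\sum_{l\in\mathbb Z}\big[\hat\psi(j-i+2l(m+1))-\hat\psi(j+i+2l(m+1))\big].\tag{14}$$

Take $\mathcal X=\{1,\dots,m\}$. Repeat the point $j$ exactly $n_j=\lceil e^{2hj}\rceil$ times, so that $n\asymp e^{2hm}$. Let $K(i,j)=n\,\varphi[m]_{ij}/\sqrt{n_in_j}$. For the empirical measure $\nu$ and any function $F$,

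$$F(L_\nu)_{ij}=\sqrt{n_j/n_i}\ (F\circ\varphi)[m]_{ij}.\tag{15}$$

*Step 3: Boosting overshoots.* Fix $\lambda$ so large that $|1+\varphi(\xi_0)/\lambda|<1$ and that $|\varphi|<\lambda$ on a strip slightly wider than $|\operatorname{Im}\xi|\le h'$. Put

$$\psi_k=(1+\varphi/\lambda)^{-k},\qquad d_k(j)=\hat\psi_k(j-1)-\hat\psi_k(j+1).$$

The $d_k(j)$ are the Fourier coefficients of $2i\psi_k(\xi)\sin\xi$. Let $V_k=\max_j|d_k(j)|e^{h'|j|}$, attained at some $j_k\ge1$.

Summing the Fourier series at $\xi_0$ gives $|\psi_k(\xi_0)|\le CV_k$, so $V_k$ grows exponentially in $k$. Since $|d_k|\le2$, we have $j_k\ge ck$ for large $k$.

Take $m=j_k+m_0$. By (14), $\psi_k[m]_{1j_k}=\sum_ld_k(j_k+2l(m+1))$. The term with index $l\ne0$ has modulus at most $|d_k(j_k)|e^{-2h'|l|m_0}$. For a large constant $m_0$, these terms sum to at most $|d_k(j_k)|/2$. By (15), for large $k$,

$$\Lambda^{(k)}_{D,\lambda}\ge cV_ke^{(h-h')j_k}\ge n^{(h-h')/(2h)},\qquad k\le C\log n.\tag{16}$$

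It remains to choose $\varphi$ so that KRR is stable.

*Step 4: Any $M>1$.* Take $e^{2h}=2$ and $\varphi(\xi)=(3-2\sqrt2\cos\xi)^{-\gamma}$ with $1<\gamma\le3/2$. The base has positive real part in the open strip. On the boundary it takes the values $b(\xi)$ in (9), whose arguments approach $\pm\pi/2$. So (13) holds for some $h'<h$.

Here $L_\nu=A_0^{-\gamma}$, where $A_0$ is tridiagonal with rows $(-1,3,-2)$. By diagonal dominance, $e^{-sA_0}$ and $(I+sA_0)^{-1}$ are contractions for $\|\cdot\|_\infty$. The KRR smoother with parameter $t$ is $(I+tA_0^\gamma)^{-1}$.

The function $(1+z^\gamma)^{-1}-(1+z)^{-1}$ belongs to the Hardy space $H^2$ of the right half-plane. On the imaginary axis, it and its derivative are bounded by $C/(1+|z|)$, and they tend to zero almost everywhere as $\gamma\downarrow1$. By the Paley–Wiener theorem, dominated convergence and Lemma 15(i), it is the Laplace transform of a function $e_\gamma$ with $\|e_\gamma\|_{L^1}\to0$.

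Substituting $z=t^{1/\gamma}A_0$ gives $\sup_t\Lambda^{(1)}_{D,t}\le1+\|e_\gamma\|_{L^1}$ for every $m$. This is at most $M$ when $\gamma$ is close to $1$.

*Step 5: Exponents close to $1/4$.* Take $\varphi(\xi)=\exp(\gamma\cos\xi)$ with $\gamma=(\pi-\epsilon)/\sinh h$. On a strip of half-width $h_1$ slightly larger than $h$, we have $|\arg\varphi|\le\pi-\epsilon/2$. So $\psi=\varphi/(\varphi+t)$ is bounded there, uniformly in $t>0$, and $|\hat\psi(j)|\le Ce^{-h_1|j|}$.

Every index in (14) has modulus at least $|i-j|$. Hence $|\psi[m]_{ij}|\le Ce^{-h_1|i-j|}$. By (15), $\sup_t\Lambda^{(1)}_{D,t}$ is bounded by a constant that depends only on $\epsilon$ and $h$.

Condition (13) holds, with $\operatorname{Re}\xi_0=\pi/2$, as soon as $\gamma\sinh h'>\pi/2$. For small $\epsilon$ and $h$, this allows $h'/h$ to be arbitrarily close to $1/2$. The exponent in (16) is then arbitrarily close to $1/4$. ■

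## Appendix A. Auxiliary Lemmas

The following standard facts are, in order, the Carlson–Beurling inequality (Brenner et al., 1975, Chapter 1), van der Corput's lemma (Stein, 1993, Chapter VIII) and Lemma VII.5.5 of Bhatia (1997).

**Lemma 15** *(i) If $g,g'\in L^2(\mathbb R)$, then the Fourier transform of $g$ satisfies $\|\hat g\|_{L^1}\le C\|g\|_{L^2}^{1/2}\|g'\|_{L^2}^{1/2}$.*

*(ii) If $\phi$ is real and smooth with $|\phi''|\ge B>0$ on an interval $I$, then $|\int_Ie^{i\phi}|\le CB^{-1/2}$.*

*(iii) If $f:\mathbb R\to\mathbb R$ has Lipschitz constant $B$, and $P,Q$ are self-adjoint operators of finite rank, then $\|f(P)-f(Q)\|_{HS}\le B\|P-Q\|_{HS}$.*
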